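\documentclass[12pt,a4paper,leqno]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{Th}{Theorem}[section]
\newtheorem{Prop}[Th]{Proposition}
\newtheorem{Lem}[Th]{Lemma}
\newtheorem{Cor}[Th]{Corollary}
\theoremstyle{definition}
\newtheorem{Rem}[Th]{Remark}
\newtheorem{Ex}[Th]{Example}
\newtheorem{Def}[Th]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\B}{\mathbb B}
\newcommand{\HH}{\mathscr H}
\newcommand{\gph}{\operatorname{gph}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title[Graphical representations of convex Hamiltonians]{Undecidability of Lipschitz graphical representation of convex Hamiltonians in dimension four and higher}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
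A representation $(U,f,l)$ of a convex Hamiltonian $H$ is graphical if $(f,l)$ parametrizes the graph of the Legendre-Fenchel conjugate $H^*$. We ask when there is a graphical representation that is Lipschitz in the state, uniformly in the control. We consider autonomous Hamiltonians on $\R^N$ whose conjugates are bounded on a fixed compact domain. If this domain is a polytope, such a representation exists exactly when the graph of $H^*(x,\cdot)$ is Lipschitz in $x$ for the Hausdorff distance. If it is the Euclidean ball, the question contains the parametrization problem for nonconvex compact-valued Lipschitz maps on balls. We deduce that, for the ball, no first-order condition on $H$ characterizes existence when $N\geq2$, and no algorithm decides existence for semialgebraic $H$ when $N\geq4$.
\end{abstract}

\maketitle

\section{Introduction}

\noindent An optimal control problem with control sets $U(t)$, dynamics $f$ and running cost $l$ leads to the Hamilton-Jacobi-Bellman equation
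\begin{equation}\label{hjb}
-W_t+H(t,x,-W_x)=0,
\end{equation}
in which
\begin{equation}\label{rep}
H(t,x,p)=\sup\nolimits_{u\in U(t)}\{\langle p,f(t,x,u)\rangle-l(t,x,u)\}.
\end{equation}
If only a Hamiltonian $H$, convex in $p$, is given, then a triple $(U,f,l)$ satisfying \eqref{rep} is called its representation. A representation that is Lipschitz in $x$ makes control methods available for \eqref{hjb}. Let $H^*$ be the conjugate of $H$ in the last variable. A representation is \emph{graphical} if, for all $t$ and $x$,
\begin{equation}\label{graphical}
(f,l)(t,x,U(t))=\gph H^*(t,x,\cdot).
\end{equation}
In this case the cost of every control equals the action of the trajectory it generates.

Rampazzo \cite{R} and Frankowska and Sedrakyan \cite{FS} constructed Lipschitz graphical representations under a Lipschitz-type assumption on the function $H^*$. Misztela \cite{M1,M2} dispensed with that assumption by allowing $(f,l)$ to take values above the graph. Recently, Misztela and Plaskacz \cite[Thms.~3.1, 3.5, 3.6]{MP} described, by an explicit list $\textnormal{(h)}''_H$ of conditions on $H$ and $H^*$, all Hamiltonians having a representation that satisfies the hypotheses $\textnormal{(h)}''$ of Basco and Frankowska \cite{BF}. We call such representations \emph{regular}. They also found a Hamiltonian in this class with no regular graphical representation, the reason being that $H^*$ is discontinuous on its domain \cite[Ex.~3.10]{MP}. This raises the question of what has to be added to their list to characterize the existence of a regular graphical representation.

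There is an obvious candidate. If such a representation exists, then the sets $\gph H^*(t,x,\cdot)$ are closed and are Lipschitz in $x$ for the Hausdorff distance. We call this condition (G). We study it in the class $\HH(F)$ of autonomous Hamiltonians, Lipschitz in $x$ in the usual sense, for which $H^*(x,\cdot)$ has a fixed compact domain $F\subset\R^N$ and takes values in $[0,1]$ there. All of them satisfy $\textnormal{(h)}''_H$. If $F$ is a polytope, we prove that (G) is necessary and sufficient (Theorem \ref{polytope}).

Our main results concern the Euclidean unit ball $F=\B^N$, that is, bounded perturbations of the eikonal Hamiltonian $|p|$. Here the list cannot be completed. For $N\geq2$, no first-order condition on $H$ characterizes the existence of a regular graphical representation (Theorem \ref{nofo}). This excludes every finite list of polynomial inequalities involving $H$, $H^*$ and their derivatives or subdifferentials, with any quantifiers over points and constants. The restriction $N\geq 2$ is sharp, since $\B^1$ is a polytope. For $N\geq4$ more is true: no algorithm decides existence for semialgebraic $H$ (Theorem \ref{undec}), and the best Lipschitz constant, when finite, has no computable bound (Corollary \ref{nobound}). By contrast, the construction in \cite{MP} multiplies the Lipschitz constant of $H$ by at most $40(N+1)$. We do not settle decidability for $N=2,3$.

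The negative results rest on Theorem \ref{univ}. It assigns to every Lipschitz map $\Gamma$ from $\B^N$ to the nonempty compact subsets of $\B^{N-1}$ a Hamiltonian in $\HH(\B^N)$ satisfying (G). This Hamiltonian has a regular graphical representation exactly when the graph of $\Gamma$ is covered by uniformly Lipschitz selections. Thus every obstruction to parametrizing a nonconvex map of this kind already occurs for convex Hamiltonians.

Several ideas come from elsewhere. Topological obstructions to selections of nonconvex maps are classical, see e.g.\ \cite{He}. So is the use of the word problem to show that extendability of maps is undecidable; see \cite{CKMVW}, where simply connected targets are treated as well. The passage from undecidability to noncomputable geometric bounds is in the spirit of Nabutovsky \cite{N}. Reducing counting problems to topological ones is a standard way of proving undefinability in the theory of constraint databases \cite{GS,BDLW}. The special role of polytopes for the continuity of convex functions goes back to Gale, Klee and Rockafellar \cite{GKR}.

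Section \ref{prel} fixes notation and states the results from logic that we use. In Section \ref{sec-graph} we reformulate the problem in terms of selections and solve it for polytopes. Section \ref{sec-univ} contains the construction of Hamiltonians from set-valued maps. The last section proves the two impossibility theorems.

\section{Preliminaries}\label{prel}

\noindent We write $\B^n$ for the closed Euclidean unit ball of $\R^n$ and $\B(x,r)$ for the closed ball with center $x$ and radius $r$. For $d\leq n$ we identify $\R^d$ with $\R^d\times\{0\}\subset\R^n$. The conjugate of $H(x,\cdot)$ is $H^*(x,v)=\sup_p\{\langle v,p\rangle-H(x,p)\}$. Its domain is the set where it is finite, and its graph is taken over its domain. Lipschitz continuity of a set-valued map always refers to the Hausdorff distance $d_{\mathcal H}$.

\begin{Def}
A set-valued map $\Gamma:X\rightsquigarrow\R^n$ with nonempty values on a metric space $X$ is \emph{parametrizable} with constant $\Lambda$ if for all $z_0\in X$ and $y_0\in\Gamma(z_0)$ there is a $\Lambda$-Lipschitz map $g:X\to\R^n$ such that $g(z_0)=y_0$ and $g(z)\in\Gamma(z)$ for all $z\in X$.
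\end{Def}

A parametrizable map is Lipschitz with the same constant.

A \emph{first-order formula} is built from real variables, constants and the symbols $+,\cdot,<,=$ by means of logical connectives and quantifiers over $\R$. A \emph{sentence} is a formula without free variables. We call a map, single- or set-valued, \emph{semialgebraic} if its graph is defined by such a formula with rational constants. This formula is what an algorithm receives as its input.

A \emph{first-order condition on $H$} is a sentence that may contain arbitrary real constants and a symbol for the function $H$. Suprema and limits are expressible in this language. Hence such a condition may refer to $H^*$, its domain and graph, derivatives, subdifferentials, normal cones and Hausdorff distances. It may not quantify over functions or curves.

\begin{Th}[Tarski \cite{T}]\label{tarski}
There is an algorithm deciding whether a first-order sentence with rational constants is true in $\R$.
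\end{Th}

\begin{Th}[Novikov, Boone; see {\cite[Chaps.~11, 12]{Ro}}]\label{nb}
There exist a finite connected two-dimensional simplicial complex $Y$ and a vertex $o$ such that no algorithm decides whether a given edge loop at $o$ is null-homotopic in $Y$.
\end{Th}

Here $Y$ is a triangulated presentation complex of a finitely presented group with unsolvable word problem.

\begin{Th}[\cite{BB,GH}]\label{parity}
Consider first-order sentences with real constants, a predicate for the set $2^{\Z}$, and a predicate for a set $S\subset\R$. No such sentence holds, among finite sets $S$, exactly for those of odd cardinality.
\end{Th}

Indeed, the structure $(\R,+,\cdot,<,2^{\Z})$ does not have the independence property \cite{GH}, and naming constants does not change this. By the theorem of Baldwin and Benedikt \cite{BB}, an isomorphism-invariant class of finite structures that is first-order definable over a structure without the independence property is definable over a dense linear order. Parity is not so definable; see \cite[Chaps.~3, 13]{L}. The predicate $2^\Z$ will be needed only for $N=2$. Without it, Theorem \ref{parity} is due to Benedikt, Dong, Libkin and Wong \cite{BDLW}.

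Finally, we need a semialgebraic substitute for the polar angle. For $z\in\R^2\setminus\{0\}$ let $\theta(z)\in\R/\Z$ be one eighth of the counterclockwise arc length from $(1,0)$ to $z/\max\{|z_1|,|z_2|\}$ along the boundary of $[-1,1]^2$. Its representative in $[0,1)$ is semialgebraic. The map $\theta$ is constant on rays and is a bi-Lipschitz bijection of the unit circle onto $\R/\Z$.

\section{Graphical Representation of Convex Hamiltonian}\label{sec-graph}

\noindent Let $A\subset\R^N$ be a nonempty closed set of state constraints. A representation $(U,f,l)$ is \emph{regular} if it satisfies the following hypotheses from \cite{BF,MP}.
\begin{enumerate}[leftmargin=14mm]
\item[$\mathbf{(h)''}$:] The map $U:[0,\infty)\rightsquigarrow\R^M$ is measurable and has nonempty closed values, $(f,l)$ maps $[0,\infty)\times\R^N\times\R^M$ to $\R^N\times\R$, and
\begin{enumerate}[leftmargin=10mm]
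\item[\textbf{(h1)}] $f,l$ are measurable in $t$ and continuous in $(x,u)$, and $l\geq\phi(t)$;
\item[\textbf{(h2)}] $|f|+|l|\leq c(t)(1+|x|)$ whenever $u\in U(t)$;
\item[\textbf{(h3)}] the sets $(f,l)(t,x,U(t))$ are closed and continuous in $x$;
\item[\textbf{(h4)}] the sets $(f,l)(t,x,U(t))+\{0\}\times[0,\infty)$ are convex;
\item[\textbf{(h5)}] $|f|+|l|\leq q(t)$ whenever $u\in U(t)$ and $x$ is a boundary point of $A$;
\item[\textbf{(h6)}] $|f(t,x,u)-f(t,y,u)|+|l(t,x,u)-l(t,y,u)|\leq k(t)|x-y|$ for $u\in U(t)$.
\end{enumerate}
\end{enumerate}
Here $\phi$ is integrable, and $c,k,q$ are nonnegative, finite and locally integrable. The integrals of $k$ and $q$ over intervals tend to zero uniformly with the length of the interval.

\begin{Def}
Let $F\subset\R^N$ be nonempty, compact and convex. A function $H:\R^N\times\R^N\to\R$, convex in the second variable, belongs to $\HH(F)$ if for some $k\geq0$ and all $x,y,p\in\R^N$
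\begin{gather}
\max\nolimits_{v\in F}\langle p,v\rangle-1\leq H(x,p)\leq\max\nolimits_{v\in F}\langle p,v\rangle,\label{cl1}\\
|H(x,p)-H(y,p)|\leq k(1+|p|)|x-y|.\label{cl2}
\end{gather}
\end{Def}

By conjugation, \eqref{cl1} means that $\dom H^*(x,\cdot)=F$ and $0\leq H^*(x,\cdot)\leq1$ on $F$. Every $H\in\HH(F)$ satisfies $\textnormal{(h)}''_H$ with constant data, so it has a regular representation by \cite{MP}. We put $G(x)=\gph H^*(x,\cdot)$ and consider the condition
\begin{enumerate}[leftmargin=14mm]
\item[\textbf{(G)}:] The map $G$ has closed values and is Lipschitz on $\R^N$.
\end{enumerate}
It is a first-order condition on $H$. It implies that the bounded function $H^*$ on $\R^N\times F$ has a closed graph, and is therefore continuous. So under (G) the triple $U=F$, $f=u$, $l=H^*(x,u)$ is a continuous graphical representation, and the only issue is (h6).

\begin{Prop}\label{sel}
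A Hamiltonian $H\in\HH(F)$ has a regular graphical representation if and only if $G$ has closed values and is parametrizable. In this case \textnormal{(G)} holds.
\end{Prop}

\begin{proof}
Necessity follows from \eqref{graphical}, (h3) and (h6) at any fixed time. Conversely, let $G$ be closed-valued and parametrizable with constant $\Lambda$. By the Arzel\`a-Ascoli theorem, the $\Lambda$-Lipschitz selections of $G$ form a compact metrizable space under locally uniform convergence. This space is the image of the Cantor set $U\subset[0,1]$ under a continuous map $u\mapsto(f,l)(\cdot,u)$. Extend this map affinely to the gaps of $U$ and by constants outside $[0,1]$. Then $(f,l)$ is bounded, continuous and $\Lambda$-Lipschitz in $x$. Moreover, $l\geq0$ and $(f,l)(x,U)=G(x)$. The set in (h4) is the epigraph of $H^*(x,\cdot)$. Hence $\textnormal{(h)}''$ holds with $\phi=0$ and constant $c,k,q$, and \eqref{rep} follows from $H=H^{**}$.
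\end{proof}

\begin{Th}\label{polytope}
Let $F$ be a polytope and $H\in\HH(F)$. Then $H$ has a regular graphical representation if and only if $G$ is Lipschitz. In this case one can take $U=F$ and $(f,l)$ independent of $t$ and Lipschitz in $(x,u)$.
\end{Th}

The proof uses a family of curves, independent of $H$, that cross all the graphs $G(x)$ transversally. It is supplied by the following lemma.

\begin{Lem}\label{curves}
Let $F$ be a polytope. There exist $\varrho\in(0,1]$ and a Lipschitz map $\Phi:F\times[\frac34,1]\to F$ with the following properties, in which $a<a'$ and $\tau=1-a/a'$.
\begin{enumerate}
\item[\textnormal{(a)}] $\Phi(F,a)=F$ for every $a$.
\item[\textnormal{(b)}] $\Phi(u,a')\in(1-\tau)\Phi(u,a)+\tau F$.
\item[\textnormal{(c)}] Given $u\in F$ and $a<1$, for all $a'>a$ sufficiently close to $a$ one has
$$F\cap\B(\Phi(u,a'),\varrho\tau)\subset(1-\tau)\Phi(u,a)+\tau F.$$
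\end{enumerate}
\end{Lem}

\begin{proof}
Let $b_E$ be the barycenter of a nonempty face $E$ of $F$, the face $F$ included. Using the barycentric subdivision, we write each $u\in F$ uniquely as $u=\sum_{j=1}^m(s_j-s_{j-1})b_{E_j}$, where $E_1\subsetneq\dots\subsetneq E_m$ and $0=s_0<\dots<s_m=1$. Let $\beta_u$ be the step function equal to $b_{E_j}$ on $[s_{j-1},s_j)$, and set
$$\Phi(u,a)=\frac1a\int_0^a\beta_u(s)\,ds=\frac1a\sum_{j=1}^m\big(\min\{s_j,a\}-\min\{s_{j-1},a\}\big)b_{E_j}.$$
The last formula remains valid if some weights $s_j-s_{j-1}$ vanish, and on each closed simplex of the subdivision the $s_j$ are affine in $u$. Since $F$ is convex, $\Phi$ is Lipschitz. For $v\in F$ we have $\Phi(av+(1-a)b_F,a)=v$, which gives (a). Next,
\begin{equation}\label{mean}
\Phi(u,a')=(1-\tau)\Phi(u,a)+\tau b,
\end{equation}
where $b\in F$ is the mean of $\beta_u$ over $[a,a']$. This gives (b).

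Write $F=\{v\mid\ell_i(v)\geq0\text{ for all }i\}$ with finitely many affine functions $\ell_i$. Choose $\varrho\in(0,1]$ so that $\ell_i\geq0$ on $\B(b_E,\varrho)$ whenever $\ell_i(b_E)>0$. If $a'$ is close to $a$, then in \eqref{mean} we have $b=\beta_u(a)=b_E$ for some face $E$. As the faces $E_j$ increase, the point $w=\Phi(u,a')$ lies in $E$. Take $w'\in F\cap\B(w,\varrho\tau)$ and put $z=b_E+(w'-w)/\tau$. If $\ell_i(b_E)>0$, then $\ell_i(z)\geq0$ by the choice of $\varrho$. If $\ell_i(b_E)=0$, then $\ell_i$ vanishes on $E$, so $\ell_i(z)=\ell_i(w')/\tau\geq0$. Thus $z\in F$ and $w'=(1-\tau)\Phi(u,a)+\tau z$, which proves (c).
\end{proof}

\begin{proof}[Proof of Theorem \ref{polytope}]
Necessity is part of Proposition \ref{sel}. Let $G$ be $\kappa$-Lipschitz, $\kappa>0$. A finite lower semicontinuous convex function on a polytope is continuous \cite{GKR}. So (G) holds and $H^*$ is continuous on $\R^N\times F$. Define
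$$\Theta(x,u,a)=H^*(x,\Phi(u,a))-(4a-3).$$
In the notation of Lemma \ref{curves} we have $a'-a\leq\tau\leq\frac43(a'-a)$. By (b), convexity and $0\leq H^*\leq1$,
$$\Theta(x,u,a')-\Theta(x,u,a)\leq\tau-4(a'-a)<0.$$
Moreover, $\Theta(x,u,\frac34)\geq0\geq\Theta(x,u,1)$. Hence $\Theta(x,u,\cdot)$ has a unique zero $\alpha(x,u)$, and $\alpha$ is continuous. We set
$$f(x,u)=\Phi(u,\alpha(x,u)),\qquad l(x,u)=4\alpha(x,u)-3.$$
Then $(f,l)(x,u)\in G(x)$. Given $(v,\eta)\in G(x)$, put $a=(\eta+3)/4$ and use (a) to find $u$ with $\Phi(u,a)=v$. Then $\alpha(x,u)=a$. Therefore $(f,l)(x,F)=G(x)$.

We show that $\alpha$ is Lipschitz. Let $C>0$ be a Lipschitz constant of $\Phi$. Fix $(x,u)$ and put $a=\alpha(x,u)$. We claim that for all $(y,u')\neq(x,u)$ close enough to $(x,u)$
\begin{equation}\label{dini}
\alpha(y,u')\leq a+\varepsilon/\varrho,\qquad\text{where }\varepsilon=\kappa|x-y|+C|u-u'|.
\end{equation}
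This is clear if $a=1$. Otherwise we may assume that $a'=a+\varepsilon/\varrho$ is as in (c). By (G) there is $w'\in F$ such that
$$|w'-\Phi(u',a')|\leq\kappa|x-y|,\qquad H^*(y,\Phi(u',a'))\leq H^*(x,w')+\varepsilon.$$
Then $|w'-\Phi(u,a')|\leq\varepsilon\leq\varrho\tau$. By (c) and convexity, $H^*(x,w')\leq4a-3+\tau$. Consequently,
$$\Theta(y,u',a')\leq\tau+\varepsilon-4(a'-a)\leq\big(\tfrac43+1-4\big)(a'-a)<0,$$
which proves \eqref{dini}. Thus the upper Dini derivatives of the continuous function $\alpha$ along all segments in $\R^N\times F$, in both directions, have a common bound. So $\alpha$, $f$ and $l$ are Lipschitz. After composing with the metric projection onto $F$ in the variable $u$, we obtain $\textnormal{(h)}''$ as in Proposition \ref{sel}.
\end{proof}

\section{Hamiltonians Generated by Set-Valued Maps}\label{sec-univ}

\noindent From now on $F=\B^N$ and $N\geq2$. Let $1\leq d\leq N$, and let $\Gamma:\B^d\rightsquigarrow\B^{N-1}$ be a Lipschitz map with nonempty compact values. We construct a convex function on $\B^N$ whose graph has thin peaks over a small copy of $\Gamma(z)$ placed on the unit sphere. The peaks have height about $\rho$, while $z$ runs through all of $\B^d$ as the state moves by $\rho^2$. A Lipschitz selection starting at a summit cannot descend over so short a distance, so it has to follow $\Gamma$.

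Put $r(x)=\min\{|x_N|,\frac12\}$ and let $e_N$ be the last unit coordinate vector. We define $a:\R^N\to[0,\frac14]$ and $\xi:\R^N\to\R^d$ as follows.
\begin{itemize}[leftmargin=7mm]
\item If $d<N$, then $a(x)=r(x)^2$, and $\xi(x)$ is the point of $a(x)\B^d$ nearest to $(x_1,\dots,x_d)$.
\item If $d=N$, consider the disjoint balls $\B(\rho e_N,2\rho^2)$, where $\rho\in2^\Z$ and $\rho\leq\frac18$. On such a ball $a(x)=\min\{\rho^2,2\rho^2-|x-\rho e_N|\}$, and $\xi(x)$ is the point of $a(x)\B^N$ nearest to $x-\rho e_N$. Outside these balls $a=0$ and $\xi=0$.
\end{itemize}
In both cases $a$ and $\xi$ are Lipschitz, $|\xi|\leq a$, and for all $\rho\in2^\Z$ with $\rho\leq\frac18$
\begin{equation}\label{chart}
a(\rho e_N+\rho^2z)=\rho^2,\qquad\xi(\rho e_N+\rho^2z)=\rho^2z\qquad\text{for }z\in\B^d.
\end{equation}
Let $\iota(y)=(y,\sqrt{1-|y|^2})$ for $y\in\frac14\B^{N-1}$. We set
$$T(x)=\iota\big(a(x)\,\Gamma(\xi(x)/a(x))\big),\qquad\sigma(x,v)=\max\nolimits_{\tau\in T(x)}\langle\tau,v\rangle,$$
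where $T(x)=\{e_N\}$ if $a(x)=0$. For $v\in\B^N$ let
\begin{equation}\label{lagr}
L(x,v)=\max\Big\{0,\;r(x)-\frac{1-\sigma(x,v)}{r(x)^3}\Big\}
\end{equation}
if $r(x)>0$, and $L(x,v)=0$ if $r(x)=0$. Finally, we define
\begin{equation}\label{ham}
H_\Gamma(x,p)=\max\nolimits_{v\in\B^N}\{\langle p,v\rangle-L(x,v)\}.
\end{equation}
The function $L(x,\cdot)$ is convex and continuous on $\B^N$, with $0\leq L\leq r$. So $H_\Gamma^*(x,\cdot)$ has domain $\B^N$ and equals $L(x,\cdot)$ there. As before, $G(x)$ denotes its graph. Observe that, for given $N$ and $d$, one fixed first-order formula with rational constants defines $H_\Gamma$ from the graph of $\Gamma$ and the set $2^\Z$. The latter is not used if $d<N$.

\begin{Th}\label{univ}
Let $N\geq2$, $1\leq d\leq N$, and let $\Gamma:\B^d\rightsquigarrow\B^{N-1}$ be Lipschitz with nonempty compact values. Then $H_\Gamma$ belongs to $\HH(\B^N)$ and satisfies \textnormal{(G)}. Moreover, the following are equivalent:
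\begin{enumerate}
\item[\textnormal{\textbf{(i)}}] $H_\Gamma$ has a regular graphical representation;
\item[\textnormal{\textbf{(ii)}}] the restriction of $G$ to some neighborhood of $0$ is parametrizable;
\item[\textnormal{\textbf{(iii)}}] $\Gamma$ is parametrizable.
\end{enumerate}
A constant valid in \textnormal{(ii)} is valid in \textnormal{(iii)}. If $\Gamma(z)=g(z,Q)$, where $Q\subset\R^M$ is compact and convex and $g$ is Lipschitz on $\B^d\times Q$, then in \textnormal{(i)} one can take $U=Q\times[0,2]\times\B^N$ and $(f,l)$ independent of $t$ and Lipschitz in $(x,u)$.
\end{Th}

The slopes of $L(x,\cdot)$ are unbounded as $r(x)\to0$. The next lemma shows that its graph nevertheless has a description with bounded Lipschitz constants.

\begin{Lem}\label{peaks}
The map $T$ is Lipschitz, and it is parametrizable if $\Gamma$ is. There is a Lipschitz map $\mathrm e:\R^N\times\B^N\times[0,2]\times\B^N\to\R^{N+1}$ such that for all $x\in\R^N$
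\begin{equation}\label{cover}
G(x)=\{\mathrm e(x,\tau,s,w)\mid\tau\in T(x),\ s\in[0,2],\ w\in\B^N\}.
\end{equation}
\end{Lem}

\begin{proof}
Let $\Gamma$ be $\kappa$-Lipschitz. If $0<a\leq a'$, $|\xi|\leq a$ and $|\xi'|\leq a'$, then
\begin{equation}\label{homog}
d_{\mathcal H}\big(a\Gamma(\xi/a),a'\Gamma(\xi'/a')\big)\leq a'-a+\kappa\Big|\xi-\frac a{a'}\xi'\Big|\leq(1+\kappa)(a'-a)+\kappa|\xi-\xi'|.
\end{equation}
The estimate extends to $a=0$, and it applies equally to any $\kappa$-Lipschitz selection of $\Gamma$. Since $\iota$ is Lipschitz, the assertions about $T$ follow. In particular, $\sigma$ is Lipschitz in $(x,v)$ for bounded $v$.

Write $r=r(x)$, $s_1=\min\{s,1\}$, $s_2=\max\{s-1,0\}$ and $c=1-s_1^2r^4\in[\frac{15}{16},1]$. Note that $\sqrt{1-c^2}=s_1r^2\sqrt{1+c}$ is Lipschitz in $(x,s)$. Define
\begin{gather*}
\zeta=(1-s_2)\Big(c\tau+\sqrt{1-c^2}\,\big(w-\langle w,\tau\rangle\tau\big)\Big)+s_2w,\\
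\mathrm e(x,\tau,s,w)=\Big(\frac{c\,\zeta}{\max\{c,\sigma(x,\zeta)\}},\;r(1-s_1^2)\Big).
\end{gather*}
All ingredients are bounded and Lipschitz, and the denominator is at least $\frac{15}{16}$. So $\mathrm e$ is Lipschitz.

Let $\tau\in T(x)$ and $(v,\eta)=\mathrm e(x,\tau,s,w)$. Since $|\tau|=1$, both $\zeta$ and $v$ lie in $\B^N$. If $s\leq1$, then $\sigma(x,\zeta)\geq\langle\tau,\zeta\rangle=c$. Hence $\sigma(x,v)=c$ and $L(x,v)=r(1-s^2)=\eta$. If $s\geq1$, then $\sigma(x,v)\leq c=1-r^4$, so $L(x,v)=0=\eta$. Thus $(v,\eta)\in G(x)$.

Conversely, let $v\in\B^N$. If $L(x,v)=0$, then $\sigma(x,v)\leq1-r^4$, and $(v,0)=\mathrm e(x,\tau,2,v)$ for any $\tau$. If $L(x,v)>0$, then $\sigma(x,v)=1-s^2r^4=c$ for some $s\in[0,1)$. Choose $\tau\in T(x)$ with $\langle\tau,v\rangle=c$. The component of $v$ orthogonal to $\tau$ has length at most $\sqrt{1-c^2}$. So $v=\zeta$ for a suitable $w\in\B^N$, and then $\mathrm e(x,\tau,s,w)=(v,L(x,v))$.
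\end{proof}

\begin{proof}[Proof of Theorem \ref{univ}]
By Lemma \ref{peaks}, $G$ is Lipschitz with compact values. Since $H_\Gamma(x,p)=\max_{(v,\eta)\in G(x)}\{\langle p,v\rangle-\eta\}$, inequality \eqref{cl2} holds with the Lipschitz constant of $G$. So $H_\Gamma\in\HH(\B^N)$ and (G) holds.

If (iii) holds, then $T$ is parametrizable. Substituting its selections for $\tau$ in \eqref{cover}, we see that $G$ is parametrizable. Proposition \ref{sel} now gives (iii)$\Rightarrow$(i), and it also gives (i)$\Rightarrow$(ii). If $\Gamma(z)=g(z,Q)$ as in the last assertion, put $\tau(x,q)=\iota(a(x)g(\xi(x)/a(x),q))$, with $\tau(x,q)=e_N$ if $a(x)=0$. This map is Lipschitz by \eqref{homog}. We take $(f,l)(x,q,s,w)=\mathrm e(x,\tau(x,q),s,w)$ and extend it by means of the metric projection onto $U$.

It remains to prove (ii)$\Rightarrow$(iii). Let (ii) hold with constant $\Lambda$, and fix $z_0\in\B^d$ and $y_0\in\Gamma(z_0)$. For small $\rho\in2^\Z$ all points $x(z)=\rho e_N+\rho^2z$, $z\in\B^d$, lie in the given neighborhood. By \eqref{chart},
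$$T(x(z))=\iota(\rho^2\Gamma(z)).$$
The point $(\iota(\rho^2y_0),r(x(z_0)))$ belongs to $G(x(z_0))$. Let $(f,l)$ be a $\Lambda$-Lipschitz selection of $G$ through it. The function $r-l$ is $(\Lambda+1)$-Lipschitz and vanishes at $x(z_0)$. So, for small $\rho$ and every $x=x(z)$,
$$r(x)-l(x)\leq2(\Lambda+1)\rho^2<\rho/2\leq r(x)\leq2\rho.$$
Hence $l(x)>0$, and \eqref{lagr} yields
$$1-\sigma(x,f(x))=r(x)^3\big(r(x)-l(x)\big)\leq16(\Lambda+1)\rho^5.$$
Since $|f(x)-\tau|^2\leq2-2\langle\tau,f(x)\rangle$ for $\tau\in T(x)$, we obtain
$$\dist(f(x),T(x))^2\leq32(\Lambda+1)\rho^5.$$
Let $g_\rho(z)$ consist of the first $N-1$ coordinates of $\rho^{-2}f(x(z))$. Then $g_\rho$ is $\Lambda$-Lipschitz on $\B^d$, $g_\rho(z_0)=y_0$, and $\dist(g_\rho(z),\Gamma(z))^2\leq32(\Lambda+1)\rho$. By the Arzel\`a-Ascoli theorem, along a sequence $\rho\to0$ the maps $g_\rho$ converge to a $\Lambda$-Lipschitz selection of $\Gamma$ through $(z_0,y_0)$.
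\end{proof}

\begin{Ex}
Identify $\R^2$ with $\mathbb C$ and let $\Gamma(z)=\{y\in\mathbb C\mid y^2=|z|z\}$ for $z\in\B^2$. This map is Lipschitz and semialgebraic, and it has no continuous selection on the unit circle. For $N=3$ we obtain a semialgebraic Hamiltonian that satisfies (G) and has no regular graphical representation.
\end{Ex}

\begin{Rem}
The same examples occur in the infinite horizon problem of \cite{MP}. For $H\in\HH(\B^N)$ put $\widetilde H(t,x,p)=e^{-t}H(x,e^tp)$, so that $\widetilde H^*=e^{-t}H^*$. If $A$ is a half-space, then $\widetilde H$ satisfies the hypotheses $\textnormal{(h)}''_H$, $\textnormal{(OPC)}_H$ and $\textnormal{(B)}_H$ of the existence and uniqueness theorem \cite[Thm.~4.7]{MP}. For the last two, take the outer unit normal of $A$ as the outward velocity and $e^{-t}$ as the integrable bound. Moreover, $\widetilde H$ has a regular graphical representation if and only if $H$ does. Indeed, one multiplies the cost in the proof of Proposition \ref{sel} by $e^{-t}$, or conversely sets $t=0$.
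\end{Rem}

\section{Nonexistence of Criteria}

\noindent We first show that Theorem \ref{polytope} has no counterpart for the ball, whatever first-order condition replaces (G).

\begin{Th}\label{nofo}
Let $N\geq2$. There is no first-order condition on $H$ that holds, among the Hamiltonians $H\in\HH(\B^N)$ satisfying \textnormal{(G)}, exactly for those having a regular graphical representation.
\end{Th}

\begin{proof}
Let $S=\{s_0,\dots,s_n\}$, where $0=s_0<\dots<s_n=1$ and $n\geq4$. Let $c=s_m$ with $2\leq m\leq n-2$. Denote by $\varphi:\R\to[0,1]$ the continuous function with $\varphi(i)=s_i$ that is affine between consecutive integers and constant on $(-\infty,0]$ and on $[n,\infty)$. Let $\psi:[0,1]\to[0,n]$ be the inverse of its restriction to $[0,n]$. For $\theta\in[0,1]$ and $i\in\Z$ put
$$g_i(\theta)=\varphi\big(|\psi(\theta)-m|+i\big),\qquad D(\theta)=\{g_i(\theta)\mid i\in\Z\}.$$
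The functions $g_i$ are uniformly Lipschitz, the sets $D(\theta)$ are finite, and $D(0)=D(1)=S$. So $D$ is a Lipschitz map on $\R/\Z$. Define $\Gamma_{S,c}(z)=|z|D(\theta(z))$ for $z\in\B^2\setminus\{0\}$, and $\Gamma_{S,c}(0)=\{0\}$. This map is Lipschitz with values in $\B^1\subset\B^{N-1}$. We claim that
\begin{equation}\label{half}
\Gamma_{S,c}\text{ is parametrizable}\iff n=2m.
\end{equation}

If $n=2m$, then $g_i(0)=g_i(1)$ for all $i$, and the selections $|z|g_i(\theta(z))$ cover the graph of $\Gamma_{S,c}$. Conversely, let $\Gamma_{S,c}$ be parametrizable. Restricting to the unit circle, we find a continuous selection $g$ of $D$ on $[0,1]$ with $g(0)=g(1)=g_1(0)$. Since $|\psi-m|\leq n-2$, we have $g_0<g_1<g_2$ on $[0,1]$, and $g_1(\theta)$ is the only point of $D(\theta)$ strictly between $g_0(\theta)$ and $g_2(\theta)$. The set $\{g=g_1\}=\{g_0<g<g_2\}$ is thus nonempty, closed and open, so $g=g_1$. Hence $s_{m+1}=g_1(0)=g_1(1)=s_{n-m+1}$, that is, $n=2m$. This proves \eqref{half}.

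Next, $D$ is defined from $S$ and $c$ by a first-order formula independent of $n$ and $m$. Indeed, $y\in D(\theta)$ if and only if either $y\in\{0,1\}$, or there are $t\in[0,1]$ and two pairs $p<p'$, $q<q'$ of consecutive elements of $S$ such that
$$\theta=(1-t)p+tp',\qquad y=\begin{cases}(1-t)q+tq'&\text{if }p\geq c,\\ tq+(1-t)q'&\text{if }p<c.\end{cases}$$
Consequently, a single formula defines $H_{\Gamma_{S,c}}$ from $S$, $c$ and $2^\Z$.

Suppose that a condition $\mathcal C$ as in the statement exists. Substituting this formula for the symbol $H$, we can express by one sentence that there is $c\in S$, other than the two smallest and the two largest elements, for which $H_{\Gamma_{S,c}}$ satisfies $\mathcal C$. By Theorem \ref{univ} and \eqref{half}, this sentence holds exactly when $n$ is even, that is, when $S$ has odd cardinality. The normalization $\min S=0$, $\max S=1$ is achieved by a definable affine change of variable, and sets with at most four elements can be handled separately. This contradicts Theorem \ref{parity}.
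\end{proof}

In dimension four and higher we can exclude all effective criteria as well.

\begin{Th}\label{undec}
Let $N\geq4$, and let $Y,o$ be as in Theorem \ref{nb}. From each edge loop $\omega$ at $o$ one can compute a semialgebraic $H_\omega\in\HH(\B^N)$ satisfying \textnormal{(G)} such that:
\begin{enumerate}
\item[\textnormal{\textbf{(a)}}] if $\omega$ is null-homotopic in $Y$, then $H_\omega$ has a regular graphical representation with a compact convex control set $U\subset\R^{N+3}$ and with $(f,l)$ Lipschitz in $(x,u)$;
\item[\textnormal{\textbf{(b)}}] otherwise, $H_\omega$ has no graphical representation, with any control set, that is Lipschitz in $x$ near $0$ uniformly in the control.
\end{enumerate}
In particular, no algorithm decides whether a semialgebraic $H\in\HH(\B^N)$ satisfying \textnormal{(G)} has a regular graphical representation.
\end{Th}

For $N=4$ the values of $\Gamma$ must lie in $\R^3$, where $Y$ need not embed. We get around this by making the triangles of $Y$ available one at a time. Let $Y_0$ be the $1$-skeleton of $Y$, let $\Delta_1,\dots,\Delta_n$ be its triangles, and put $Y_i=Y_0\cup\Delta_i$. Send the vertices of $Y$ to distinct rational points of $\B^3$, any four of which are affinely independent. Let $j:Y\to\B^3$ be the extension that is affine on simplices.

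\begin{Lem}\label{onetriangle}
The map $j$ embeds $Y_0$. If $\gamma,\gamma'$ are loops in $Y_0$ such that $j\circ\gamma$ and $j\circ\gamma'$ are freely homotopic in $j(Y_i)$, then $\gamma$ and $\gamma'$ are freely homotopic in $Y_i$.
\end{Lem}

\begin{proof}
The map $j$ is injective on every subcomplex with at most four vertices. Hence it is injective on $Y_0$, and on the union of $\Delta_i$ with any edge that meets $\Delta_i$. The image of any other edge has its endpoints off the plane of $j(\Delta_i)$. So it meets $j(\Delta_i)$ in at most one point, which is interior to both simplices. Thus $j(Y_i)$ arises from $Y_i$ by identifying finitely many disjoint pairs of points $p_\nu,q_\nu$.

The polyhedron $Y_i$ is path connected. Move each $p_\nu$ along a path to $q_\nu$, keeping all $q_\nu$ fixed. By the homotopy extension property \cite[Prop.~0.16]{Ha}, the identity of $Y_i$ is homotopic to a map $h$ with $h(p_\nu)=h(q_\nu)$ for all $\nu$. Then $h=\bar h\circ j$ for a continuous $\bar h:j(Y_i)\to Y_i$. Therefore $\gamma\simeq\bar h\circ j\circ\gamma\simeq\bar h\circ j\circ\gamma'\simeq\gamma'$ in $Y_i$.
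\end{proof}

\begin{proof}[Proof of Theorem \ref{undec}]
We identify $Y_0$ with $j(Y_0)$ and parametrize edge loops piecewise affinely on $[0,1]$, with rational breakpoints.

\emph{Step 1. Construction.} Let $a_i,b_i,c_i\in\R^3$ be the vertices of $j(\Delta_i)$. Fix a piecewise affine surjection $\pi:[0,1]\to Y_0$ with rational data such that $\pi(0)=o$ and, for each $i$, $\pi=a_i$ on some nondegenerate interval $I_i\subset(0,1)$. Let $\chi_i$ be a piecewise affine function with rational data that maps $[0,1]$ onto itself and vanishes outside $I_i$. Put $\beta(t)=\max\{0,\min\{1,3t,3-3t\}\}$. For $\rho\in[0,n+2]$ and $\alpha,t\in[0,1]$ define
$$P(\rho,\alpha,t)=\pi\big(t\min\{\rho,1\}\big)+\sum_{i=1}^n\beta(\rho-i)\chi_i(t)\big((1-\alpha)b_i+\alpha c_i-a_i\big).$$
The map $P$ is Lipschitz and $P(\rho,\alpha,0)=o$. The sets $D(\rho)=P(\rho,[0,1]^2)$ satisfy
\begin{equation}\label{layers}
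D(\rho)=\begin{cases}\pi([0,\rho])&\text{if }0\leq\rho\leq1,\\
Y_0\cup\big(a_i+\beta(\rho-i)(j(\Delta_i)-a_i)\big)&\text{if }i\leq\rho\leq i+1,\ 1\leq i\leq n.\end{cases}
\end{equation}
In particular, $D(i)=Y_0$ for $i=1,\dots,n+1$. On $[i,i+1]$, $1\leq i\leq n$, we have $D(\rho)\subset j(Y_i)$, with equality on the middle third.

Define the loop $\gamma:\R/\Z\to Y_0$ by
$$\gamma(\theta)=\omega(2\theta)\ \text{ on }[0,\tfrac12],\qquad\gamma(\theta)=\pi(1-|4\theta-3|)\ \text{ on }[\tfrac12,1].$$
It covers $Y_0$ and is homotopic to $\omega$ in $Y_0$. On the cylinder $Z=[0,n+2]\times\R/\Z$ put
$$\Gamma(\rho,\theta)=\begin{cases}D(\rho)&\text{if }\rho\leq n+1,\\
\gamma\big([\theta,\theta+n+2-\rho]\big)&\text{if }\rho\geq n+1.\end{cases}$$
Both formulas give $Y_0$ at $\rho=n+1$, so $\Gamma$ is Lipschitz with compact values. We have $\Gamma(0,\theta)=\{o\}$ and $\Gamma(n+2,\theta)=\{\gamma(\theta)\}$. We pass to the disc by substituting
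\begin{equation}\label{polar}
\rho=\max\{0,(n+3)|z|-1\},\qquad\theta=\theta(z),\qquad z\in\B^2,
\end{equation}
with $\theta(0)=0$. This turns a Lipschitz map on $Z$ that is constant for $\rho=0$ into a Lipschitz map on $\B^2$. We obtain a Lipschitz semialgebraic map $\Gamma_\omega:\B^2\rightsquigarrow\B^3\subset\B^{N-1}$, and we set $H_\omega=H_{\Gamma_\omega}$. As $d=2<N$, this Hamiltonian is semialgebraic, and a formula for it is computable from $\omega$.

\emph{Step 2. If $\Gamma_\omega$ has a continuous selection, then $\omega$ is null-homotopic.} By \eqref{polar}, such a selection gives a continuous family of loops $\gamma_\rho$ with $\gamma_\rho(\theta)\in\Gamma(\rho,\theta)$. Here $\gamma_0$ is constant and $\gamma_{n+2}=\gamma$. For $\rho\leq1$ and for $\rho\geq n+1$ the loops lie in $Y_0$. For $1\leq i\leq n$, the loops $\gamma_i$ and $\gamma_{i+1}$ lie in $Y_0$ and are freely homotopic in $j(Y_i)$ by \eqref{layers}. By Lemma \ref{onetriangle} they are freely homotopic in $Y$. Hence $\gamma$, and with it $\omega$, is null-homotopic in $Y$. Together with the implication (ii)$\Rightarrow$(iii) of Theorem \ref{univ}, this proves (b).

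\emph{Step 3. Proof of} (a). Let $K_i$ be the kernel of $\pi_1(Y_0,o)\to\pi_1(Y_i,o)$. The kernel of $\pi_1(Y_0,o)\to\pi_1(Y,o)$ is generated by the normal subgroups $K_i$ \cite[Prop.~1.26]{Ha}, so it equals $K_1K_2\cdots K_n$. If $\omega$ is null-homotopic, write $[\omega]=\kappa_1\cdots\kappa_n$ with $\kappa_i\in K_i$. Choose edge loops $\omega_i$ representing $\kappa_1\cdots\kappa_{i-1}$, with $\omega_1$ constant and $\omega_{n+1}=\omega$. Then $\omega_i$ and $\omega_{i+1}$ are homotopic in $Y_i$ with fixed endpoints. By simplicial approximation, the homotopy can be taken piecewise linear, hence Lipschitz.

Compose the $i$-th homotopy with $j$ and run it while $\rho$ crosses the middle third of $[i,i+1]$. Keep the loop unchanged for all other $\rho$. This gives a Lipschitz map $\Omega:[0,n+2]\times[0,1]\to\R^3$ with $\Omega(\rho,0)=\Omega(\rho,1)=o$ such that
$$\Omega(\rho,t)\in D(\rho)\ \text{ for }\rho\leq n+1,\qquad\Omega(\rho,\cdot)=\omega\ \text{ for }\rho\geq n+1.$$
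Define a Lipschitz map on $Z\times[0,1]$ by
$$\Sigma(\rho,\theta,\alpha)=\begin{cases}\Omega(\rho,2\theta)&\text{if }\theta\in[0,\frac12],\\
P(\rho,\alpha,1-|4\theta-3|)&\text{if }\theta\in[\frac12,1].\end{cases}$$
For $\rho\leq n+1$ the image of $\Sigma(\rho,\cdot,\cdot)$ is $D(\rho)$. For $\rho\geq n+1$ we have $\Sigma(\rho,\theta,\alpha)=\gamma(\theta)$. Therefore the Lipschitz map
$$g(\rho,\theta,\alpha,\mu)=\Sigma\big(\rho,\;\theta+\mu\min\{1,n+2-\rho\},\;\alpha\big),\qquad(\alpha,\mu)\in Q=[0,1]^2,$$
satisfies $g(\rho,\theta,Q)=\Gamma(\rho,\theta)$ on $Z$, and it equals $o$ for $\rho=0$. After the substitution \eqref{polar}, the last assertion of Theorem \ref{univ} gives (a). The final statement follows from (a), (b) and Theorem \ref{nb}.
\end{proof}

\begin{Cor}\label{nobound}
Let $N\geq4$. Consider the semialgebraic $H\in\HH(\B^N)$ for which $G$ is $1$-Lipschitz. No algorithm assigns to every formula defining such an $H$ an integer $\Lambda$ so that $G$ is parametrizable with constant $\Lambda$ whenever $H$ has a regular graphical representation.
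\end{Cor}

\begin{proof}
Suppose that such an algorithm exists. Given $\omega$, use Theorem \ref{tarski} to find a positive integer $\kappa$ that is a Lipschitz constant of the map $G$ associated with $H_\omega$. Apply the algorithm to $H_\omega(x/\kappa,p)$, and let $\Lambda$ be its output. If $\omega$ is null-homotopic, then $\Gamma_\omega$ has a $\kappa\Lambda$-Lipschitz selection by Theorems \ref{undec} and \ref{univ}. Otherwise it has none, by Step 2 above.

If $\Gamma_\omega$ has a $\kappa\Lambda$-Lipschitz selection on every finite set of rational points of $\B^2$, then by a diagonal argument and continuity it has one on $\B^2$. So $\omega$ fails to be null-homotopic exactly when some finite set of rational points carries no such selection. For each finite set this is decidable by Theorem \ref{tarski}. We search in parallel for such a set and for a finite sequence of elementary moves contracting $\omega$. Exactly one of the searches ends, which contradicts Theorem \ref{nb}.
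\end{proof}

\begin{Rem}
The Hamiltonians in Corollary \ref{nobound} satisfy \eqref{cl2} with $k=1$. By \cite[Thm.~3.5]{MP}, each of them has a representation that covers the graph of $H^*$, stays in its epigraph, and is Lipschitz in $x$ with constant $40(N+1)$. Thus, for $N\geq4$, removing the values above the graph can increase the Lipschitz constant by a noncomputable amount, even when their removal is possible.
\end{Rem}

\end{document}
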